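\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Switch-Controller Association and Control Devolution under Arbitrary Costs:
A Near-Optimal Tradeoff between Backlog and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a software-defined network with several controllers, each switch repeatedly decides whether to serve its requests itself or to hand them to a reachable controller. It learns only the cost of the option it takes. For $n$ switches with $K$ options each, Huang, Tang, Shao, Yang and Xu obtained backlog $O(V)$ together with time-averaged regret $O(1/V+nK\sqrt{\log T/T})$, assuming i.i.d.\ costs and traffic. We remove every statistical assumption on the costs, which may now react to past decisions, and we allow bursty and adversarial traffic. In this larger model we give a distributed scheme that keeps the backlog $O(V)$ at every horizon and has regret $O(1/V+n\sqrt{K\log K/T})$. The scheme needs no knowledge of the horizon, the load or the law of controller accessibility. It combines a backlog guard with a cost estimator that holds the last observation and lets it decay. We also prove lower bounds that match the tradeoff up to a factor $O(\sqrt{\log K})$, jointly in the number of switches, the number of options, the horizon, the backlog budget and the burstiness.
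\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{oftware}-defined networking (SDN) moves the decisions of a network from its switches to a control plane, which must then serve a steady stream of requests. Large deployments spread this load in two ways. They let each switch choose among several controllers (\textit{switch-controller association}), and they let it serve some requests itself (\textit{control devolution}). A cheap target attracts traffic and builds a queue, so cost has to be weighed against backlog. Moreover, the cost of a target is seen only after it has been used, and the set of reachable controllers changes from slot to slot.

Huang \textit{et al.} \cite{lasac} treated this problem with a scheme called LASAC, which inserts confidence bounds into the drift-plus-penalty rule. For a switch set $\mathcal S$, a controller set $\mathcal C$ and a parameter $V>0$, their Theorems~1 and~2 give backlog $O(V)$ and time-averaged regret
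\begin{equation}\label{eq:old}
O\Big(\frac1V+|\mathcal S|\,(|\mathcal C|+1)\sqrt{\frac{\log T}{T}}\Big).
\end{equation}

This guarantee needs i.i.d.\ costs. Round-trip times and processing costs, however, drift with background load and respond to earlier routing decisions. Three obstacles arise once the assumption is dropped.
\textit{First}, a learner for arbitrary costs changes its behavior on a time scale of about $\sqrt T$ slots, while a backlog that is independent of $T$ requires a much faster reaction.
\textit{Second}, backlogs enter the learner's losses and have no a priori bound.
\textit{Third}, the usual cost estimator divides by the probability of choosing a target, and this probability depends on the unknown law of accessibility. The sharpest published remedy that we know of \cite{sz} is analyzed for losses fixed in advance, which backlogs are not.

We overcome these obstacles and obtain a better bound than \eqref{eq:old} under weaker assumptions. Our contributions are as follows.
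\begin{enumerate}
\item[$\diamond$] \textbf{Modeling and Formulation:} Costs may be any bounded process that does not anticipate accessibility. Traffic need only satisfy a burstiness condition, which covers i.i.d., Markov-modulated and leaky-bucket traffic.
\item[$\diamond$] \textbf{Algorithm Design:} We propose Guarded LASAC (\textit{GLASAC}). A learner at each switch proposes a target, and a guard overrules the proposal if its queue is too long. The learner never estimates or divides by a sampling probability.
\item[$\diamond$] \textbf{Performance Analysis:} If switch $i$ has $K_i\le|\mathcal C|+1$ possible targets, GLASAC has backlog $O(V)$ and regret at most $O(1/V)+9\sum_i\sqrt{K_i\log K_i/T}$, for all $T$ at once. The regret bound does not depend on how close the system is to capacity.
\item[$\diamond$] \textbf{Lower Bounds:} No scheme improves the worst-case tradeoff by more than a factor $O(\sqrt{\log K})$. With reactive costs, regret of order $1/V$ is unavoidable even in systems where constant costs would cause no tradeoff at all.
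\end{enumerate}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} presents the scheme and the theorems, and Section~\ref{sec:conclusion} concludes. The paper is theoretical, and the complete proofs are in the appendices.

\section{Related Work}\label{sec:related}
\textbf{Cost--Backlog Tradeoffs with Known Costs}:
The drift-plus-penalty method \cite{neely} gives an $[O(1/V),O(V)]$ tradeoff, and \cite{huang17} applied it to association and devolution. Under additional structure, stationary problems admit logarithmic or polylogarithmic backlog \cite{superfast,lagrange}. Converse bounds for single queues go back to Berry and Gallager \cite{berry}; see also \cite{sukumaran}. Our backlog lower bounds use test-function arguments of the same kind.

\textbf{Learning-aided Control with Stationary Costs}:
The analysis of \cite{lasac} builds on the fair sleeping bandits of Li, Liu and Ji \cite{li}. Queueing systems with unknown payoffs are also studied in \cite{hsu,kim}, and instance-dependent guarantees are given in \cite{kempen}. All of these works estimate fixed mean payoffs, which need not exist in our model.

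\textbf{Learning-aided Control with Arbitrary Costs}:
Yu, Neely and Wei \cite{ynw} obtain cumulative regret $O(\sqrt T)$ for arbitrary convex losses and i.i.d.\ constraints. They use gradient feedback, and their virtual queues are of order $\sqrt T$. Queue stability under adversarial bandit feedback is studied in \cite{hgh}. The closest work is that of Dai and Huang \cite{dai}, who obtain stability and a polynomially decaying utility gap for utilities fixed in advance. Their model is broader than ours in topology and in the class of reference policies, but it has neither reactive costs nor random action sets. To our knowledge, no earlier work attains the tradeoff \eqref{eq:old}, for all $V$ and $T$, with arbitrary costs and bandit feedback. Our guard is related to the fallback on a replenishing action in \cite{replenish}.

\textbf{Sleeping Bandits with Arbitrary Losses}:
Without queues, adversarial losses with i.i.d.\ availability were studied in \cite{nv,saha}. Schneider and Zimmert \cite{sz} reached cumulative regret $\sqrt{KT}$, up to logarithms in $K$ and $T$, against an oblivious adversary; see \cite{hh} for a high-probability version. Like them, we run one exponential-weights learner per accessible set and share the estimates, an idea of Balseiro \textit{et al.} \cite{balseiro}. If availability is adversarial as well, efficient learning would yield an algorithm for learning DNF formulas \cite{ks}, so we keep accessibility random.

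Our estimator has several ancestors. Neu and Valko \cite{nv} hold the last observed loss of a sleeping arm, in a feedback model where the chance of observing it is constant. Wei and Luo \cite{weiluo} use the last observation as a predictor inside an importance-weighted estimate. Deliberate downward bias is the idea of implicit exploration \cite{ix}, and a different way to avoid importance weights appears in \cite{zm}. What we add is a decay, matched to the learning rate, which keeps the held value valid when the chance of observation is the learner's own unknown and changing probability.

\section{Problem Formulation}\label{sec:model}
\subsection{Basic Model}
Time is slotted, $t=0,1,2,\dots$. There are $n=|\mathcal S|$ switches and $N=|\mathcal S|+|\mathcal C|$ nodes in total, and each node has one queue. Switch $i$ may use the controllers in $\mathcal C_i\subseteq\mathcal C$. Its \textit{targets} are $\mathcal K_i\triangleq\{i\}\cup\mathcal C_i$, and $K_i\triangleq|\mathcal K_i|\ge2$. Each node is a target of at most $d$ switches. Logarithms are natural, and $[z]^+\triangleq\max\{z,0\}$ acts on vectors coordinatewise.

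\subsection{System Workflow}
Let $\mathcal F_t$ be the $\sigma$-field of everything that precedes slot $t$, including the internal state of the environment. Slot $t$ has three steps.
\begin{enumerate}
\item The environment chooses request counts $\lambda_i(t)\in\{0,1,\dots,\lambda_{\max}\}$, service amounts $\mu_k(t)\in[0,\mu_{\max}]$ and costs $c_{i,k}(t)\in[0,1]$. These may depend on the past in any way. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and these choices.
\item Each switch gets an accessible set $A_i(t)$ with $i\in A_i(t)\subseteq\mathcal K_i$. We assume that
\begin{equation}\label{eq:access}
\Pr\{A_i(t)=A\mid\mathcal H_t\}=P_i(A)
\end{equation}
for a fixed unknown law $P_i$. Correlation across controllers and across switches is allowed.
\item Switch $i$ sees $\lambda_i(t)$, $A_i(t)$ and the backlogs of the nodes in $\mathcal K_i$. It sends its new requests to one target $k_i(t)\in A_i(t)$. It then pays and observes $c_{i,k_i(t)}(t)$, and it observes no other cost.
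\end{enumerate}

\subsection{Queueing Dynamics}
The queues start empty and evolve as
\begin{equation}\label{eq:queue}
Q_k(t+1)=[Q_k(t)+g_k(t)]^+,\qquad
g_k(t)\triangleq\sum_{i\in\mathcal S}\lambda_i(t)\ind{k_i(t)=k}-\mu_k(t).
\end{equation}

\subsection{Benchmark Policies}
Under a \textit{stationary policy}, switch $i$ picks $k\in A$ with a fixed probability $\pi_i^*(k|A)$ when its accessible set is $A$. The marginals and the net load of the policy are
\[
x_{i,k}\triangleq\sum_{A\ni k}P_i(A)\pi^*_i(k|A),\qquad
g_k^*(t)\triangleq\sum_{i\in\mathcal S}\lambda_i(t)x_{i,k}-\mu_k(t).
\]
\begin{definition}\label{def:feasible}
Let $\sigma,\epsilon\ge0$. A stationary policy is \textit{$(\sigma,\epsilon)$-feasible} if there are $\mathcal F_t$-measurable variables $U_k(t)\in[0,\sigma]$ such that, for all $k$ and $t$,
\begin{equation}\label{eq:feasible}
\E\big[g_k^*(t)+\epsilon+U_k(t)-U_k(t+1)\,\big|\,\mathcal F_t\big]\le0 .
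\end{equation}
\end{definition}
Here $\epsilon$ is the spare capacity and $\sigma$ is the burstiness. Three standard traffic models fit the definition.
\begin{enumerate}
\item[$\diamond$] \textit{I.i.d.\ traffic.} With $\sigma=0$, condition \eqref{eq:feasible} says that the mean load of each node is at least $\epsilon$ below its mean service rate.
\item[$\diamond$] \textit{Leaky-bucket traffic} \cite{cruz}. Suppose that $\sum_{t\in I}(g_k^*(t)+\epsilon)\le\sigma$ on every interval $I$. Take $U_k(0)=0$ and $U_k(t+1)=[U_k(t)+g^*_k(t)+\epsilon]^+$.
\item[$\diamond$] \textit{Markov-modulated traffic.} Suppose that the traffic is a function of an exogenous finite irreducible chain $X_t$, and that $g_k^*$ has stationary mean at most $-\epsilon$. Take $U_k(t)=\max h_k-h_k(X_t)$, where $h_k$ solves Poisson's equation for $g_k^*$.
\end{enumerate}

\subsection{Optimization Objectives}
\textbf{Queue Stability:} The average backlog $\bar Q(T)\triangleq\frac1T\sum_{t<T}\E\|\boldsymbol Q(t)\|_1$ should stay bounded as $T$ grows.

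\textbf{Regret:} Costs are measured by the time-averaged regret
\begin{equation}\label{eq:regret}
R_\sigma(T)\triangleq\sup\ \frac1T\,\E\sum_{t<T}\sum_{i\in\mathcal S}\Big(c_{i,k_i(t)}(t)-\sum_{k\in\mathcal K_i}x_{i,k}c_{i,k}(t)\Big),
\end{equation}
where the supremum is over all $(\sigma,0)$-feasible policies. As usual for reactive costs, the benchmark is chosen outside the expectation and is charged the costs that actually occur.

The setting of \cite{lasac} is the case of i.i.d.\ costs and traffic, with $\sigma=0$. To recover its regret, let $c_{i,i}(t)$ and $c_{i,j}(t)$ be its computation and communication costs, scaled to $[0,1]$. Multiplying them by $\lambda_i(t)/\lambda_{\max}$ gives its traffic-weighted objective, which is covered as well.

\section{Algorithm Design and Performance Analysis}\label{sec:alg}
\subsection{Motivation}
LASAC itself cannot handle arbitrary costs. Take one switch with ample service and $K$ targets that are always accessible. With deterministic tie-breaking, the choices of LASAC can be simulated in advance. Charge $1$ for the target it will choose and $0$ for the others. The uniform policy pays $1/K$ per slot, so the regret is at least $1-1/K$ for every $T$.

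We therefore use a randomized learner and leave the fast reaction to a separate mechanism. Drift-plus-penalty asks switch $i$ to make $c_{i,k}(t)+\lambda_i(t)Q_k(t)/V$ small. Suppose that the second term exceeds its minimum over $A_i(t)$ by more than $1$. Then target $k$ is worse than the shortest accessible queue, \textit{whatever the costs are}. Overruling such a proposal keeps the queues short, and it lets the learner work with truncated backlogs. The only loss is one observation, and the estimator below tolerates that.

\subsection{Algorithm Design}
Fix a switch and drop the index $i$. For $k\in A\subseteq\mathcal K$, define the \textit{excess}
\begin{equation}\label{eq:excess}
e_t(A,k)\triangleq\frac{\lambda(t)}{V}\Big(Q_k(t)-\min_{l\in A}Q_l(t)\Big).
\end{equation}
The learner is charged a bounded \textit{price} $y_t(A,k)$ in place of the excess. We give two price rules, each with its own constant $G$.
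\begin{enumerate}
\item[$\diamond$] \textit{Clipped prices} ($G=2$). Set $y_t(A,k)\triangleq\min\{e_t(A,k),1\}$.
\item[$\diamond$] \textit{Compressed prices} ($G=K$). Sort the backlogs in $\mathcal K$ as $Q_{(1)}\le\dots\le Q_{(K)}$. For the target $k$ in position $j$, let $\phi_t(k)\triangleq\sum_{m<j}\min\{\lambda(t)(Q_{(m+1)}-Q_{(m)})/V,\,1\}$. Set $y_t(A,k)\triangleq\phi_t(k)-\min_{l\in A}\phi_t(l)$.
\end{enumerate}
Under the second rule, $e_t(A,k)$ is a sum of at most $K-1$ nonnegative gaps, and $y_t(A,k)$ is the sum of the same gaps, each clipped at $1$. So both rules satisfy
\begin{equation}\label{eq:price}
\min\{e_t(A,k),1\}\le y_t(A,k)\le\min\{e_t(A,k),G-1\},\qquad 2\le G\le K .
\end{equation}

For each target, the switch stores a \textit{held cost} $Z_t(k)\in[0,1]$. The learner's loss is $\ell_t(A,k)\triangleq Z_t(k)+y_t(A,k)\in[0,G]$, and its proposal distribution on $A$ is
\begin{equation}\label{eq:pi}
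\pi_t(k|A)\triangleq\frac{\exp(-\eta_tL_t(A,k))}{\sum_{l\in A}\exp(-\eta_tL_t(A,l))},\qquad
L_t(A,k)\triangleq\sum_{s<t}\ell_s(A,k).
\end{equation}
The learning rate and the decay factor are
\begin{equation}\label{eq:rates}
\eta_t\triangleq\sqrt{\frac{\log K}{GK\,(t+K\log K)}},\qquad \rho_t\triangleq\exp\big(-\tfrac32G\eta_t\big).
\end{equation}
Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[!h]
\caption{GLASAC, as run by each switch}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Z_0(k)\leftarrow0$ for all $k\in\mathcal K$.
\FOR{$t=0,1,2,\dots$}
\STATE Observe $\lambda(t)$, $A(t)$ and $(Q_k(t))_{k\in\mathcal K}$.
\STATE Draw a proposal $J_t\sim\pi_t(\cdot|A(t))$ with fresh randomness.
\IF{$e_t(A(t),J_t)\le1$}
\STATE Use target $k(t)\leftarrow J_t$, and set the report $o_t\leftarrow c_{J_t}(t)$.
\ELSE
\STATE Use a target $k(t)\in\arg\min_{l\in A(t)}Q_l(t)$, and set the report $o_t\leftarrow0$.
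\ENDIF
\STATE Set $\tilde Z_t(J_t)\leftarrow o_t$, and $\tilde Z_t(k)\leftarrow Z_t(k)$ for $k\ne J_t$.
\STATE Set $Z_{t+1}(k)\leftarrow\rho_t\tilde Z_t(k)$ for all $k\in\mathcal K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
A target that is proposed with probability $p$ keeps its report for about $1/p$ slots. The holding time thus plays the role of an importance weight. It is too large only if $p$ falls in the meantime, and $\rho_t$ is chosen to offset the fastest possible fall.
\end{remark}
\begin{remark}
The switches exchange no messages with each other, and $V$ is the only free parameter. With clipped prices, slot $t$ takes $O(K\min\{t+1,2^K\})$ operations, by replaying the stored backlogs or by tabulating $L_t$. With compressed prices, the term $\min_{l\in A}\phi_t(l)$ cancels in \eqref{eq:pi}. The switch then stores $O(K)$ numbers and uses $O(K\log K)$ operations per slot.
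\end{remark}

\subsection{Performance Analysis}
We bound the backlog and the regret of GLASAC, and then ask whether any scheme can do better. Define
\begin{equation}\label{eq:B}
B_\sigma\triangleq n\lambda_{\max}\,(d\lambda_{\max}+\mu_{\max}+\sigma).
\end{equation}

\textbf{Queue Stability:} The guard alone controls the backlog.
\begin{theorem}\label{thm:queue}
Suppose that some stationary policy is $(\sigma,\epsilon)$-feasible with $\epsilon>0$. Then, with either price rule, for all $V>0$ and $T\ge1$,
\begin{equation}\label{eq:queuebound}
\bar Q(T)\le\frac{B_\sigma}{\epsilon}+V\cdot\min\Big\{\frac n\epsilon,\ \frac{N(N-1)}2\Big\}.
\end{equation}
\end{theorem}
\textit{Proof Sketch:} Requests only join queues that are within $V$ of the shortest accessible one. The quadratic Lyapunov function then gives the coefficient $n/\epsilon$. The other coefficient comes from a Lyapunov function that gives equal weight to queues within $V$ of each other. The full proof is in Appendix~\ref{app:queue}.

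\textbf{Regret Bound:} The next theorem is our main result.
\begin{theorem}\label{thm:regret}
For every cost process allowed in Section~\ref{sec:model}, and all $V>0$, $\sigma\ge0$ and $T\ge1$, GLASAC with clipped prices satisfies
\begin{equation}\label{eq:regretbound}
R_\sigma(T)\le\frac{B_\sigma}{V}+9\sum_{i\in\mathcal S}\sqrt{\frac{K_i\log K_i}{T}} .
\end{equation}
With compressed prices, the last term is replaced by $6\sum_{i\in\mathcal S}K_i\sqrt{\log K_i/T}$.
\end{theorem}
\textit{Proof Sketch:} Let $p_t(k)$ be the unknown probability of proposing $k$. The ratio $Z_t(k)/p_t(k)$ serves as a potential, and it shows that the held costs of each target do not exceed its true costs in expected total. A telescoping sum shows that the learner is undercharged by little more than the total decay. The exponential-weights bound links these two facts, and a drift inequality removes the backlog terms. The full proof is in Appendix~\ref{app:regret}.

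\textbf{Lower Bounds:} Let $\mathfrak E(n,K,\sigma)$ be the class of systems with $n$ switches, $K_i=K$, $d=\lambda_{\max}=1$ and $\mu_{\max}=2$ that have a $(\sigma,1)$-feasible policy whichever scheme is run. Consider all schemes with $\bar Q(T)\le nq$ throughout this class. They may be centralized and may know $n,K,\sigma,T$ and $q$. Let $R^*(T,q)$ be the infimum, over these schemes, of the worst-case value of $R_\sigma(T)$ in the class.
\begin{theorem}\label{thm:minimax}
Let $T\ge K\ge2$ and $q\ge2(\sigma+3)$. Suppose that $\sigma\le K$ or $q^2\le10^{-5}(1+\sigma)T$. Then, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:minimax}
c_0\,n\Big(\frac{1+\sigma}{q}+\sqrt{\frac KT}\Big)\le R^*(T,q)\le9\,n\Big(\frac{1+\sigma}{q}+\sqrt{\frac{K\log K}T}\Big).
\end{equation}
The upper bound is attained by GLASAC with clipped prices and $V=q-\sigma-3$.
\end{theorem}
\textit{Proof Sketch:} The term $\sqrt{K/T}$ is the classical bandit bound. For the other term, each switch has one free controller whose service fluctuates around the arrival rate in blocks of length about $1+\sigma/2$. Keeping its queue short forces the switch to divert requests. The full proof is in Appendix~\ref{app:minimax}.

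That construction matches a service rate exactly to an arrival rate. With reactive costs, no such coincidence is needed.
\begin{theorem}\label{thm:reactive}
Let $\nu\in(0,1)$ and let $q$ be a positive integer. Consider one switch with $\lambda(t)=1$ and local service $2$, and one always accessible controller with i.i.d.\ Bernoulli$(\nu)$ service. There are costs, depending only on the current backlog, under which every scheme with $\limsup_T\bar Q(T)\le q$ has
\[
\liminf_{T\to\infty}R_0(T)\ge\frac{\min\{\nu,1-\nu\}}{16\,q}.
\]
\end{theorem}
\textit{Proof Sketch:} Local processing is made more expensive when the controller's queue is long, which is when the switch has to use it. The full proof is in Appendix~\ref{app:reactive}.

\textbf{Discussion:}
\begin{enumerate}
\item Theorem~\ref{thm:regret} improves \eqref{eq:old} already for i.i.d.\ costs. With $K=|\mathcal C|+1$, the factor $K\sqrt{\log T}$ becomes $\sqrt{K\log K}$, and a switch pays only for the controllers that it can use. Taking $V=\sqrt T$ gives cumulative regret $O(\sqrt T)$ with no logarithm of $T$.
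\item In the backlog bound displayed in \cite{lasac}, the coefficient of $V$ does not involve $\epsilon$, although the argument in its Appendix~A yields that coefficient divided by $\epsilon$. Theorem~\ref{thm:queue} gives a bound of each kind, at every finite horizon.
\item In the system of Theorem~\ref{thm:reactive}, known constant costs cause no tradeoff. If the controller is cheaper, using it exactly when its queue is empty wastes no service and keeps the backlog at most $1$. Otherwise local processing is optimal. So the logarithmic tradeoffs known for stationary problems \cite{superfast,lagrange} cannot be extended to reactive costs, even in this simple system.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}
The $[O(1/V),O(V)]$ tradeoff for association and devolution needs no statistical assumption on costs. A backlog guard and a decaying held-cost estimator attain it in a distributed way, with a learning term of order $\sqrt{K\log K/T}$ per switch. Two questions remain open here. One is whether the factor $\sqrt{\log K}$ in \eqref{eq:minimax} can be removed. The other is whether \eqref{eq:regretbound} can be attained at the running time of compressed prices.

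\appendices

\section{Proof of Theorem \ref{thm:queue}}\label{app:queue}
Fix $v\ge0$. For $\boldsymbol u\in\mathbb R^N_+$, define
\begin{equation}\label{eq:Psi}
\Psi(\boldsymbol u)\triangleq\max_{\boldsymbol r\in\mathbb R^N_+}\Big\{\ip{\boldsymbol r}{\boldsymbol u}-\tfrac12\|\boldsymbol r\|_2^2-v\,h(\boldsymbol r)\Big\},\qquad
h(\boldsymbol r)\triangleq\sum_{k<l}\max\{r_k,r_l\}.
\end{equation}
The objective is strongly concave, so it has a unique maximizer $\boldsymbol r(\boldsymbol u)$. We have $\Psi\ge0$ and $\Psi(\boldsymbol 0)=0$. For $v=0$, $\boldsymbol r(\boldsymbol u)=\boldsymbol u$. The function $h$ is the pairwise penalty of Bondell and Reich \cite{oscar}, and part (b) below is its clustering property.

\begin{lemma}\label{lem:prox}
Write $\boldsymbol r=\boldsymbol r(\boldsymbol u)$ and $\boldsymbol r'=\boldsymbol r(\boldsymbol u')$. Then:
\begin{enumerate}
\item[(a)] $u_k=0$ implies $r_k=0$;
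\item[(b)] $u_k\le u_l+v$ implies $r_k\le r_l$;
\item[(c)] $\|\boldsymbol u\|_1\le\|\boldsymbol r\|_1+vN(N-1)/2$;
\item[(d)] $\|[\boldsymbol r'-\boldsymbol r]^+\|_1\le\|[\boldsymbol u'-\boldsymbol u]^+\|_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The function $h$ is nondecreasing in each coordinate. So if $u_k=0<r_k$, setting $r_k$ to $0$ strictly increases the objective.

(b) Suppose that $r_k>r_l$, and move $\delta=(r_k-r_l)/2$ from $r_k$ to $r_l$. The term $\max\{r_k,r_l\}$ falls by $\delta$. For $j\notin\{k,l\}$, the sum $\max\{r_k,r_j\}+\max\{r_l,r_j\}$ does not rise, by convexity. Hence the objective rises by at least $\delta(u_l-u_k+v)+\delta(r_k-r_l-\delta)>0$, a contradiction.

(c) The derivative of the objective at $\boldsymbol r$ in the direction $(1,\dots,1)$ is $\|\boldsymbol u\|_1-\|\boldsymbol r\|_1-vN(N-1)/2$. It cannot be positive.

(d) Let $D=\{k:r'_k>r_k\}$. For small $\delta>0$, both $\boldsymbol r+\delta\mathbf 1_D$ and $\boldsymbol r'-\delta\mathbf 1_D$ are nonnegative. We claim that
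\[
h(\boldsymbol r+\delta\mathbf 1_D)+h(\boldsymbol r'-\delta\mathbf 1_D)\le h(\boldsymbol r)+h(\boldsymbol r').
\]
A pair with both or neither of its indices in $D$ contributes equally to the two sides. Let $k\in D$ and $l\notin D$. If $r_k<r_l$, the pair's term for $\boldsymbol r$ is unchanged and its term for $\boldsymbol r'$ does not rise. If $r_k\ge r_l$, then $r'_k>r_k\ge r_l\ge r'_l$, so the first term rises by $\delta$ and the second falls by $\delta$. This proves the claim. Neither perturbation can increase its objective, so adding the two comparisons gives
\[
\delta\sum_{k\in D}\big[(u_k-r_k)-(u'_k-r'_k)\big]-\delta^2|D|\le0 .
\]
Divide by $\delta$ and let $\delta\to0$ to get $\sum_{k\in D}(r'_k-r_k)\le\sum_{k\in D}(u'_k-u_k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:drift}
Let $\boldsymbol r(t)\triangleq\boldsymbol r(\boldsymbol Q(t))$. For any scheme and any $(\sigma,\epsilon)$-feasible policy,
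\begin{equation}\label{eq:drift}
\epsilon\sum_{t<T}\E\|\boldsymbol r(t)\|_1\le B_\sigma T+\sum_{t<T}\sum_{i\in\mathcal S}\E\Big[\lambda_i(t)\Big(r_{k_i(t)}(t)-\sum_kx_{i,k}r_k(t)\Big)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Delta_t^+=\|[\boldsymbol r(t+1)-\boldsymbol r(t)]^+\|_1$ and $\Delta_t^-=\|[\boldsymbol r(t)-\boldsymbol r(t+1)]^+\|_1$. At most $n\lambda_{\max}$ requests arrive in a slot, so Lemma~\ref{lem:prox}(d) gives $\Delta_t^+\le n\lambda_{\max}$. Since $\boldsymbol r(0)=\boldsymbol0$,
\begin{equation}\label{eq:variation}
\|\boldsymbol r(T)\|_1+\sum_{t<T}\Delta_t^-=\sum_{t<T}\Delta_t^+\le n\lambda_{\max}T .
\end{equation}

Use $\boldsymbol r(t+1)$ as a candidate in the definition of $\Psi(\boldsymbol Q(t))$. This gives
\begin{align*}
\Psi(\boldsymbol Q(t+1))-\Psi(\boldsymbol Q(t))&\le\ip{\boldsymbol r(t+1)}{\boldsymbol Q(t+1)-\boldsymbol Q(t)}\\
&\overset{(a)}{=}\ip{\boldsymbol r(t+1)}{\boldsymbol g(t)}
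\overset{(b)}{\le}\ip{\boldsymbol r(t)}{\boldsymbol g(t)}+d\lambda_{\max}\Delta_t^++\mu_{\max}\Delta_t^- .
\end{align*}
For $(a)$, either $Q_k(t+1)-Q_k(t)=g_k(t)$, or $Q_k(t+1)=0$ and then $r_k(t+1)=0$ by Lemma~\ref{lem:prox}(a). Step $(b)$ uses $-\mu_{\max}\le g_k(t)\le d\lambda_{\max}$. Summing over $t$ and using \eqref{eq:variation},
\begin{equation}\label{eq:own}
-\sum_{t<T}\ip{\boldsymbol r(t)}{\boldsymbol g(t)}\le n\lambda_{\max}(d\lambda_{\max}+\mu_{\max})T .
\end{equation}

Next, $\boldsymbol r(t)$ is nonnegative and $\mathcal F_t$-measurable. By \eqref{eq:feasible}, summation by parts and \eqref{eq:variation},
\begin{align}
\E\sum_{t<T}\big(\ip{\boldsymbol r(t)}{\boldsymbol g^*(t)}+\epsilon\|\boldsymbol r(t)\|_1\big)
&\le\E\sum_{t<T}\ip{\boldsymbol r(t)}{\boldsymbol U(t+1)-\boldsymbol U(t)}\nonumber\\
&=\E\Big[\ip{\boldsymbol r(T)}{\boldsymbol U(T)}+\sum_{t<T}\ip{\boldsymbol r(t)-\boldsymbol r(t+1)}{\boldsymbol U(t+1)}\Big]
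\le\sigma n\lambda_{\max}T.\label{eq:bench}
\end{align}
Add \eqref{eq:bench} to the expectation of \eqref{eq:own}. The service amounts cancel in $\boldsymbol g(t)-\boldsymbol g^*(t)$, and \eqref{eq:drift} follows.
\end{IEEEproof}

We now prove the theorem. By \eqref{eq:access},
\[
\sum_kx_{i,k}r_k(t)\ge\sum_AP_i(A)\min_{l\in A}r_l(t)=\E\Big[\min_{l\in A_i(t)}r_l(t)\,\Big|\,\mathcal H_t\Big].
\]
As $\lambda_i(t)$ is $\mathcal H_t$-measurable, each summand on the right of \eqref{eq:drift} is at most
\begin{equation}\label{eq:summand}
\E\Big[\lambda_i(t)\Big(r_{k_i(t)}(t)-\min_{l\in A_i(t)}r_l(t)\Big)\Big].
\end{equation}
Lines 5--9 of Algorithm~\ref{alg} ensure that $\lambda_i(t)\big(Q_{k_i(t)}(t)-\min_{l\in A_i(t)}Q_l(t)\big)\le V$.

First take $v=0$. Then \eqref{eq:summand} is at most $V$, so $\bar Q(T)\le(B_\sigma+nV)/\epsilon$.

Next take $v=V$. If $\lambda_i(t)\ne0$, then $\lambda_i(t)\ge1$, so $Q_{k_i(t)}(t)\le Q_l(t)+V$ for all $l\in A_i(t)$. By Lemma~\ref{lem:prox}(b), \eqref{eq:summand} is zero. Hence $\frac1T\sum_{t<T}\E\|\boldsymbol r(t)\|_1\le B_\sigma/\epsilon$, and Lemma~\ref{lem:prox}(c) gives $\bar Q(T)\le B_\sigma/\epsilon+VN(N-1)/2$. \hfill\IEEEQED

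\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
Until the last step we fix one switch and drop its index. Put $\tau\triangleq K\log K>1$. The quantities $Z_t$ and $\pi_t$ are $\mathcal F_t$-measurable, while $e_t$, $y_t$, $\ell_t$ and $c_k(t)$ are $\mathcal H_t$-measurable. The quantities that depend on $A$ are defined for every set $A$, whether or not it occurs in slot $t$.

Part (a) of the first lemma is the standard bound for exponential weights \cite{cbl}. We include its proof for completeness.
\begin{lemma}\label{lem:hedge}
On every sample path, for every $A$ and every $k\in A$:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{t<T}\sum_{l\in A}\pi_t(l|A)\ell_t(A,l)\le\sum_{t<T}\ell_t(A,k)+\Gamma_1$, where $\displaystyle\Gamma_1\triangleq\frac{\log K}{\eta_T}+\frac{G^2}8\sum_{t<T}\eta_t$;
\item[(b)] $\pi_{t+1}(k|A)\ge\rho_t\,\pi_t(k|A)$ for all $t$.
\end{enumerate}
\end{lemma}
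\begin{IEEEproof}
(a) Let $\Phi_t(\eta)=-\frac1\eta\log\big(\frac1{|A|}\sum_{l\in A}\exp(-\eta L_t(A,l))\big)$. By the power-mean inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $\eta_{t+1}\le\eta_t$ and $\ell_t\in[0,G]$, Hoeffding's lemma gives
\[
\Phi_{t+1}(\eta_{t+1})-\Phi_t(\eta_t)\ge-\frac1{\eta_t}\log\sum_{l\in A}\pi_t(l|A)\exp(-\eta_t\ell_t(A,l))
\ge\sum_{l\in A}\pi_t(l|A)\ell_t(A,l)-\frac{G^2\eta_t}8 .
\]
Sum over $t$, and use $\Phi_0=0$ and $\Phi_T(\eta_T)\le L_T(A,k)+(\log K)/\eta_T$.

(b) Let $w$ be the distribution on $A$ proportional to $\exp(-\eta_tL_{t+1}(A,\cdot))$. Since $\ell_t\in[0,G]$, we have $w(k)\ge\exp(-G\eta_t)\pi_t(k|A)$. Put $\alpha=\eta_{t+1}/\eta_t\in(0,1)$. Then $w(k)^\alpha\ge w(k)$, and $\sum_lw(l)^\alpha\le K^{1-\alpha}$ by concavity. Therefore
\[
\pi_{t+1}(k|A)=\frac{w(k)^\alpha}{\sum_{l\in A}w(l)^\alpha}\ge K^{-(1-\alpha)}w(k).
\]
Finally, $\alpha=(1+\frac1{t+\tau})^{-1/2}\ge1-\frac1{2(t+\tau)}$, so
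\[
(1-\alpha)\log K\le\frac{\log K}{2(t+\tau)}\le\frac{\log K}{2\sqrt{\tau(t+\tau)}}=\frac{\sqrt G\,\eta_t}2\le\frac{G\eta_t}2 .
\]
The two factors multiply to at least $\exp(-\frac32G\eta_t)=\rho_t$.
\end{IEEEproof}

The next lemma is the key step. It says that held costs can stand in for unbiased estimates.
\begin{lemma}\label{lem:held}
\begin{enumerate}
\item[(a)] If target $k$ is accessible with positive probability, then $\displaystyle\E\sum_{t<T}Z_t(k)\le\E\sum_{t<T}c_k(t)$.
\item[(b)] On every sample path, $\displaystyle\sum_{t<T}o_t\le\sum_{t<T}Z_t(J_t)+\Gamma_2$, where $\displaystyle\Gamma_2\triangleq K+\frac32GK\sum_{t<T}\eta_t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $p_t\triangleq\sum_{A\ni k}P(A)\pi_t(k|A)$. By \eqref{eq:access}, $p_t=\Pr\{J_t=k\mid\mathcal H_t\}$. By Lemma~\ref{lem:hedge}(b), $p_{t+1}\ge\rho_tp_t$ on every sample path. In particular, $p_t$ is at least the positive constant $p_0\prod_{s<t}\rho_s$, so all the ratios below are bounded.

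On the event $J_t=k$, the report is $c_k(t)$ or $0$, so $o_t\le c_k(t)$. Hence
\[
\frac{Z_{t+1}(k)}{p_{t+1}}=\frac{\rho_t\tilde Z_t(k)}{p_{t+1}}\le\frac{\tilde Z_t(k)}{p_t}
\le\frac{Z_t(k)}{p_t}+\frac{\ind{J_t=k}}{p_t}\big(c_k(t)-Z_t(k)\big).
\]
On the right, everything except the indicator is $\mathcal H_t$-measurable. Taking expectations,
\[
\E\frac{Z_{t+1}(k)}{p_{t+1}}\le\E\frac{Z_t(k)}{p_t}+\E\big[c_k(t)-Z_t(k)\big].
\]
Sum over $t<T$, and use $Z_0(k)=0$ and $Z_T(k)\ge0$.

(b) Line 10 changes only coordinate $J_t$. Thus
\[
o_t-Z_t(J_t)=\sum_{k\in\mathcal K}\big(\tilde Z_t(k)-Z_t(k)\big)
=\sum_{k\in\mathcal K}\big(Z_{t+1}(k)-Z_t(k)\big)+(1-\rho_t)\sum_{k\in\mathcal K}\tilde Z_t(k).
\]
Sum over $t<T$, and use $Z_T(k)\le1$, $\tilde Z_t(k)\le1$ and $1-\rho_t\le\frac32G\eta_t$.
\end{IEEEproof}

\begin{lemma}\label{lem:switch}
Let $M\triangleq\sqrt{GKT\log K}$. For every stationary policy,
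\begin{equation}\label{eq:switch}
\E\sum_{t<T}\Big(c_{k(t)}(t)+\frac{\lambda(t)}VQ_{k(t)}(t)\Big)\le\E\sum_{t<T}\sum_kx_k\Big(c_k(t)+\frac{\lambda(t)}VQ_k(t)\Big)+6M .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:access}, $\E[\lambda(t)\min_{l\in A(t)}Q_l(t)]=\E[\lambda(t)\sum_AP(A)\min_{l\in A}Q_l(t)]$. Subtracting these terms, divided by $V$, from the two sides shows that \eqref{eq:switch} is equivalent to
\begin{equation}\label{eq:shifted}
\E\sum_{t<T}\big(c_{k(t)}(t)+e_t(A(t),k(t))\big)\le\E\sum_{t<T}\sum_AP(A)\sum_{k\in A}\pi^*(k|A)\big(c_k(t)+e_t(A,k)\big)+6M .
\end{equation}
Each summand on the left is at most $2$, and each summand on the right is nonnegative. If $T<\tau$, then $2T\le2\sqrt{T\tau}\le6M$ and we are done. So assume that $T\ge\tau$.

In every slot,
\begin{equation}\label{eq:guard}
c_{k(t)}(t)+e_t(A(t),k(t))\le o_t+y_t(A(t),J_t).
\end{equation}
Indeed, if the proposal is accepted, its excess is at most $1$. Its price then equals its excess by \eqref{eq:price}, and \eqref{eq:guard} is an equality. If it is overruled, the target used has zero excess, so the left side is at most $1$, while $y_t(A(t),J_t)\ge1$ by \eqref{eq:price}.

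By \eqref{eq:guard}, the left side of \eqref{eq:shifted} is at most
\begin{align*}
\E\sum_{t<T}\big(o_t+y_t(A(t),J_t)\big)
&\overset{(a)}{\le}\E\sum_{t<T}\ell_t(A(t),J_t)+\Gamma_2\\
&\overset{(b)}{=}\E\sum_AP(A)\sum_{t<T}\sum_{l\in A}\pi_t(l|A)\ell_t(A,l)+\Gamma_2\\
&\overset{(c)}{\le}\sum_AP(A)\sum_{k\in A}\pi^*(k|A)\,\E\sum_{t<T}\big(Z_t(k)+y_t(A,k)\big)+\Gamma_1+\Gamma_2\\
&\overset{(d)}{\le}\sum_AP(A)\sum_{k\in A}\pi^*(k|A)\,\E\sum_{t<T}\big(c_k(t)+e_t(A,k)\big)+\Gamma_1+\Gamma_2 .
\end{align*}
Here $(a)$ is Lemma~\ref{lem:held}(b), $(b)$ follows by conditioning on $\mathcal H_t$, $(c)$ is Lemma~\ref{lem:hedge}(a), and $(d)$ uses Lemma~\ref{lem:held}(a) and \eqref{eq:price}.

It remains to bound the constants. Since $G\le K$,
\[
\Gamma_1+\Gamma_2\le K+\frac{\log K}{\eta_T}+\frac{13}8GK\sum_{t<T}\eta_t .
\]
From $T\ge\tau$ we get $M\ge\sqrt2\,K\log2$, hence $K\le1.03M$. Likewise $(\log K)/\eta_T=\sqrt{GK(T+\tau)\log K}\le\sqrt2M$. From $\tau>1$ we get $\sum_{t<T}(t+\tau)^{-1/2}\le2\sqrt T$, hence $GK\sum_{t<T}\eta_t\le2M$. The total is at most $(1.03+1.42+3.25)M\le6M$.
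\end{IEEEproof}

Now fix a $(\sigma,0)$-feasible policy and sum \eqref{eq:switch} over the switches:
\[
\E\sum_{t<T}\sum_i\Big(c_{i,k_i(t)}(t)-\sum_kx_{i,k}c_{i,k}(t)\Big)
\le6\sum_iM_i-\frac1V\,\E\sum_{t<T}\sum_i\lambda_i(t)\Big(Q_{k_i(t)}(t)-\sum_kx_{i,k}Q_k(t)\Big).
\]
By Lemma~\ref{lem:drift} with $v=0$ and $\epsilon=0$, the right side is at most $6\sum_iM_i+B_\sigma T/V$. Divide by $T$. Clipped prices have $G=2$, and $6\sqrt2<9$. Compressed prices have $G=K_i$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
\textit{Upper bound.} In the class $\mathfrak E(n,K,\sigma)$ we have $B_\sigma=n(\sigma+3)$ and $\epsilon=1$. Take $V=q-\sigma-3\ge q/2$. Theorem~\ref{thm:queue} gives $\bar Q(T)\le nq$. Theorem~\ref{thm:regret} gives the regret bound, because $B_\sigma/V\le6n(1+\sigma)/q$.

In both constructions below, each switch has $K-1$ controllers of its own, every target is always accessible, and $\lambda_i(t)=1$.

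\textit{The learning term.} We apply the argument of \cite{auer} to each switch. Give every node service $2$, so that every stationary policy is $(\sigma,1)$-feasible. Let $\Delta=\frac18\sqrt{K/T}\le\frac18$. Each switch has one good target, drawn uniformly and independently. Costs are independent Bernoulli variables, with mean $\frac12-\Delta$ for good targets and $\frac12$ for the others.

Fix a switch and condition on the good targets of the other switches. Let $T_k$ count its uses of target $k$. Let $\E_k$ refer to the system in which its good target is $k$, and $\E_0$ to the one in which it has none. By the chain rule, the Kullback--Leibler divergence of the law of the observations under $\E_0$ from that under $\E_k$ is $-\frac12\log(1-4\Delta^2)\,\E_0T_k\le4\Delta^2\E_0T_k$. Pinsker's inequality gives $\E_kT_k\le\E_0T_k+T\Delta\sqrt{2\E_0T_k}$. Since $\sum_k\E_0T_k=T$, Jensen's inequality yields
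\[
\frac1K\sum_k\E_kT_k\le\frac TK+T\Delta\sqrt{\frac{2T}K}\le\frac{3T}4 .
\]
So, on average over the good targets, each switch loses at least $\Delta/4$ per slot against the policy that always uses them. Hence
\begin{equation}\label{eq:lb1}
R^*(T,q)\ge\frac n{32}\sqrt{\frac KT}.
\end{equation}

\textit{The backlog term.} Assume that $q^2\le10^{-5}(1+\sigma)T$. Let $H=\lfloor\sigma/2\rfloor+1$. Then $2(H-1)\le\sigma$ and $(1+\sigma)/3\le H\le q$. Divide time into blocks of $H$ slots. Each switch has one \textit{free} controller of cost $0$, and its other targets have cost $1$ and service $2$. Throughout block $j$, the free controller has service $1-\xi_j$. Here $\xi_j$ is a uniform sign, drawn independently for each switch in slot $jH$.

We first check feasibility. For a free controller, set $U(jH)=H-1$ and $U(jH+s)=H-1-(H-s)\xi_j$ for $1\le s<H$. Then $U\in[0,\sigma]$. The quantity $\xi_j+U(t)-U(t+1)$ equals $H\xi_j$ in the first slot of block $j$ and $0$ in its other slots, so its conditional mean given $\mathcal F_t$ is zero. Take $U=0$ at all other nodes. It follows that always processing locally is $(\sigma,1)$-feasible, so the system belongs to the class. It also follows that always using the free controller is $(\sigma,0)$-feasible. The latter policy costs nothing, so $TR_\sigma(T)$ is at least the expected number of uses of other targets.

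Suppose that $\bar Q(T)\le nq$. Then at least $n/2$ free controllers have average expected backlog at most $2q$. Fix one of them. Let $X_j$ be its backlog at time $jH$, and let $Y_j$ count the slots of block $j$ in which its switch uses another target. By \eqref{eq:queue},
\begin{equation}\label{eq:block}
X_{j+1}\ge X_j+H\xi_j-Y_j .
\end{equation}
Let $J=\lfloor T/H\rfloor$. The assumptions give $T\ge10^5q$, so $J\ge2$ and $T\le2JH$. The backlog is at least $X_j-\sigma$ throughout block $j$. Therefore
\[
\sum_{j<J}\E X_j\le\frac{2qT}H+\sigma J\le5qJ .
\]
Consequently there is an index $m$ with $\lfloor J/2\rfloor\le m<J$ and $\E X_m\le10q$. Since $m\ge J/3$, Markov's inequality gives
\begin{equation}\label{eq:often}
\sum_{j<m}\Pr\{X_j\le30q\}\ge\frac J3-\frac J6=\frac J6 .
\end{equation}

Let $b=31q$, and define $f$ on $\mathbb R$ by $f(0)=0$ and $f'(z)=\min\{[z]^+,b\}$. This function is convex, nondecreasing and $b$-Lipschitz, and $f''=1$ on $(0,b)$. For $z\ge0$ it therefore satisfies
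\[
\tfrac12\big(f(z+H)+f(z-H)\big)\ge f(z)+\tfrac14H^2\,\ind{z\le30q}.
\]
The sign $\xi_j$ is independent of $X_j$, so \eqref{eq:block} implies
\[
\E f(X_{j+1})\ge\E f(X_j)+\tfrac14H^2\Pr\{X_j\le30q\}-b\,\E Y_j .
\]
Sum over $j<m$, and use $X_0=0$, $f(X_m)\le bX_m$ and \eqref{eq:often}:
\[
\sum_{j<m}\E Y_j\ge\frac{H^2J}{24b}-10q\ge\frac{(1+\sigma)T}{4464\,q}-10q\ge\frac{(1+\sigma)T}{10^4\,q}.
\]
The last step uses the assumption on $q^2$. Adding the contributions of at least $n/2$ switches,
\begin{equation}\label{eq:lb2}
R^*(T,q)\ge\frac{n(1+\sigma)}{2\cdot10^4\,q}.
\end{equation}

\textit{Combining the terms.} If $q^2\le10^{-5}(1+\sigma)T$, average \eqref{eq:lb1} and \eqref{eq:lb2}. Otherwise $\sigma\le K$ by hypothesis, and $(1+\sigma)/q<\sqrt{10^5(1+\sigma)/T}\le\sqrt{2\cdot10^5K/T}$. In that case \eqref{eq:lb1} alone suffices. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:reactive}}\label{app:reactive}
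Let $Q(t)$ and $\mu(t)$ be the backlog and the service of the controller. Let $I_t$ indicate that it is used, and put $g(t)=I_t-\mu(t)\in\{-1,0,1\}$. Let $b=2q$ and $\kappa=\min\{\nu,1-\nu\}$. Define $F$ on $[0,\infty)$ by $F(0)=0$ and $F'(z)=\frac12(1+\min\{z/b,1\})$. The controller costs $0$, and local processing costs $F'(Q(t))\in[\frac12,1]$.

The policy that uses the controller with probability $\nu$ is $(0,0)$-feasible. The service $\mu(t)$ has mean $\nu$ and is independent of $(Q(t),I_t)$. Hence
\begin{equation}\label{eq:react1}
TR_0(T)\ge\sum_{t<T}\E\big[F'(Q(t))(\nu-I_t)\big]=-\sum_{t<T}\E\big[F'(Q(t))\,g(t)\big].
\end{equation}
We claim that
\begin{equation}\label{eq:react2}
F(Q(t+1))-F(Q(t))-F'(Q(t))\,g(t)\ge\frac1{4b}\,\ind{g(t)\ne0,\ Q(t)<b}.
\end{equation}
If $Q(t)=0$ and $g(t)=-1$, the left side equals $\frac12$. Otherwise $Q(t+1)=Q(t)+g(t)$, because the backlog is an integer, and the left side is nonnegative by convexity. If moreover $g(t)\ne0$ and $Q(t)<b$, the step stays in $[0,b]$, where $F''=1/(2b)$. The left side then equals $1/(4b)$. This proves the claim.

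Given $(Q(t),I_t)$, the event $g(t)\ne0$ has probability at least $\kappa$. Combining \eqref{eq:react1}, \eqref{eq:react2}, Markov's inequality and $F(z)\le z$,
\[
R_0(T)\ge\frac\kappa{4b}\Big(1-\frac{\bar Q(T)}b\Big)-\frac{\E Q(T)}T .
\]
The backlog starts at $0$ and rises by at most $1$ per slot, so $Q(T)(Q(T)-1)/2\le\sum_{t<T}Q(t)$. Since $\bar Q(T)$ is bounded, $\E Q(T)=O(\sqrt T)$. Letting $T\to\infty$ gives $\liminf_TR_0(T)\ge\kappa/(8b)=\kappa/(16q)$. \hfill\IEEEQED

\end{document}
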